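# Online Limited Attacks on the Smart Grid with Power-Law Costs: Lower Bounds and Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who intercepts demand-response messages can raise the cost of a smart grid by narrowing the time windows of the demands. In the model of Abdallah et al., stealth restricts the attacker to $B$ of the $n$ demands, and an online attacker must select each of them on arrival. We determine how much this loses against an offline attacker with the same budget. We consider total-energy demands with unrestricted energies and a cost of $E^b$ per slot. Let $\beta=B/n$, let $\mu$ bound the ratio of the longest window to the shortest, and let $L=\min\{B,1+\log_2\mu\}$. For every fixed $b\ge2$, the optimal randomized competitive ratio is

$$\Theta\Big(\min\big\{\beta^{-b},\ \beta^{-1}L^{(b-1)^2/b}\big\}+\beta^{-1}\log 2L\Big).$$

For $1<b<2$ we prove the same upper bound, and the lower bound without its last term. The main lower bound hides a valuable set of demands among decoys generated by a critical branching process.

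## I. Introduction

Demand response lets a grid operator flatten its load by exploiting the delay tolerance of consumers. Abdallah, Zheng, Shroff, El Gamal and El-Fouly [1] showed that an attacker on the communication channels can use the same tolerance to create peaks, while still meeting every true deadline. They model intrusion detection by allowing only a fraction $\beta$ of the demands to be modified.

For total-energy demands, [1] studies four settings: offline or online, and full ($\beta=1$) or limited. Three of them receive worst-case guarantees. The exception is the online limited attack, in which the attacker faces both a detector and an unknown future. For this case [1] proposes modifying each demand with probability $\beta$. It anticipates, for i.i.d. demands, a loss of order $\beta^{-b}$ times a factor depending on the spread of the energies.

We ask how far this attack can be improved. With $L$ as in the abstract, and for fixed $b>1$, our contributions are as follows.

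- Every randomized online limited attack has competitive ratio $\Omega(\min\{\beta^{-b},\beta^{-1}L^{(b-1)^2/b}\})$. When $L\ge\beta^{-b/(b-1)}$, **a loss of order $\beta^{-b}$ is unavoidable**, even if all energies are equal.
- For $b\ge2$, the ratio is also $\Omega(\beta^{-1}\log 2L)$.
- An attack that samples groups of demands attains the sum of these two bounds, up to a constant. For bounded $\mu$ its ratio is $O(\beta^{-1})$, whereas sampling single demands can lose order $\beta^{-b}$ already at $\mu=1$.

For example, with the quadratic cost used in the experiments of [1], the optimal ratio is

$$\Theta\Big(\beta^{-1}\big(\min\{\beta^{-1},\sqrt L\}+\log2L\big)\Big).$$

These are worst-case results. The hard instances have long windows and, except where stated, widely varying energies. For $1<b<2$ our bounds match when $\beta^{1-b}\ge\log2L$, and otherwise differ by a factor $O(\log2L)$.

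Section II reviews related work, and Section III states the problem. Sections IV and V prove the lower and upper bounds. Section VI carries the lower bounds over to constant-power demands. Section VII discusses consequences, and Section VIII concludes.

## II. Related Work

The attack model comes from [1] and its conference version [2], which build on the scheduling framework of [3]. For full attacks, [1] gives an optimal offline algorithm based on clique partitioning [4], and an online algorithm with ratio $(\lceil\mu\rceil+1)^{b-1}$. Its offline limited attack is compared with the full optimum, with a factor $\beta^b/2$. We know of no earlier worst-case upper or lower bound for online limited attacks.

Several online problems have a related objective. Online clique clustering [5] and online coalition structure generation [6] reward large groups, but they have no time windows and no budget on the total number of participants. Online selection with convex costs [7] subtracts a convex term, whereas our attacker maximizes one. Secretary problems with complementarities [8] assume a random arrival order.

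We use several standard ideas. Offering increasing values and stopping without warning is familiar from online search [9], and by itself gives the lower bound $\Omega(1/\beta)$. We also use the second-moment survival bound for branching processes (see [10]), the moment induction behind Garsia's energy inequality [11], and the classify-and-randomly-select method [12]. The main new ingredients are the decoy construction of Section IV-B and the filter of Section V-C, which meet at the exponent $(b-1)^2/b$.

## III. Problem Formulation

### A. Demand Model

Time is slotted. There is a set $J$ of $n$ jobs, numbered in order of arrival. Job $j$ needs energy $e_j>0$ within its window $[a_j,d_j]$, and its *allowance* is $l_j=d_j-a_j+1$. A schedule with load $E(t)$ in slot $t$ costs $\sum_tE(t)^b$, where $b>1$. Let $C_{min}(J)$ be the least cost of a schedule.

We assume $l_{max}/l_{min}\le\mu$, where $1\le\mu\le\infty$. Energies, allowances and the time horizon are otherwise unrestricted.

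### B. Online Limited Attacks

An attack modifies at most $B$ jobs, where $1\le B\le n$. A modified job is replaced by sub-jobs with the same total energy, whose windows lie inside the true window. The *payoff* is the value of $C_{min}$ on the forged instance. Let $C_{maxmin}$ be the best offline payoff.

An online attacker knows $n$, $B$ and $\mu$. In slot $t$ it has seen the jobs with $a_j\le t$. As in [1], an unmodified job is forwarded in its arrival slot, and a sub-job in its forged arrival slot. The attacker must therefore decide on arrival whether to *hold* a job, that is, to spend one unit of budget on it. To *compress* a held job to a slot is to forward it with that slot as its whole window.

A randomized attack must respect the budget in every run. It has ratio $r$ if its expected payoff is at least $C_{maxmin}/r$ on every fixed instance. Let $R=R(n,B,\mu)$ be the infimum of the achievable ratios, and put

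$$\beta=B/n,\qquad L=\min\{B,1+\log\mu\},\qquad \Delta=\min\{\beta^{-1},L^{1-1/b}\}.$$

Logarithms are to base 2. The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide constants that depend only on $b$.

### C. Basic Facts

For a set $S$ of jobs, let $e(S)$ be its total energy and $F(S)$ the largest cost of a schedule of $S$. By convexity, some maximizing schedule serves each job in one slot. We call the jobs that it serves in a common slot a *clique*. The function $F^{1/b}$ is monotone, is at most $e(\cdot)$, and is subadditive by Minkowski's inequality.

Put $V=\max_{|S|\le B}F(S)$. Then

$$V\le C_{maxmin}\le2^{b-1}\big(V+C_{min}(J)\big).\tag{1}$$

For the left inequality, compress an optimal set. For the right one, let the operator serve the unmodified jobs as in an optimal schedule of $J$. Every attack also has payoff at least $C_{min}(J)$, since a schedule of the forged jobs is a schedule of the true ones.

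Finally, for $p\ge1$ and $z_i\ge0$, telescoping gives

$$(z_1+\dots+z_k)^p\le p\sum_{i=1}^k z_i(z_1+\dots+z_i)^{p-1}.\tag{2}$$

## IV. Total-Energy Demands: Lower Bounds

We first turn random trees into instances. We then give two tree distributions, one for each term of the lower bound.

### A. From Trees to Demands

A random ordered tree is grown depth first from a root $o$. The current node is asked whether it has another child. On *yes*, the child is created and becomes current. On *no*, the parent becomes current.

Suppose that at most $N$ nodes are created besides $o$, and that the depth is at most $\delta$. Suppose also that a node of depth $d$ has at most $q_d$ children, with $q_0=N$ and $q_\delta=0$.

Give $o$ a window of $\ell\prod_{d=0}^{\delta}(q_d+2)$ slots, where $\ell$ is a large integer. Split the window of each node of depth $d$ into $q_d+2$ equal parts. The $i$th question to this node is answered at the start of part $i+1$. If the answer is yes, that part is the window of the new child.

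Each node other than $o$ carries $w$ jobs of energy $1/w$, all with the window of the node. The resulting instance has three properties.

- The answers are revealed in depth-first order, in distinct slots. The attacker's observations are a function of the answers revealed so far.
- The nodes whose windows contain a given slot form a path from $o$.
- The allowance ratio is at most $\prod_{d=1}^{\delta-1}(q_d+2)$.

For an online attacker, let $x_v\in[0,1]$ be the fraction of the jobs of $v$ that it holds. This is decided when $v$ is created. Let $y_{vt}$ be the held energy of $v$ that is forwarded in slot $t$, so that $\sum_ty_{vt}=x_v$. Define

$$X=\sum_vx_v,\qquad \Gamma=\sum_t\Big(\sum_vy_{vt}\Big)^b.$$

**Lemma 1.** Let $h\le B$ be a positive integer and $w=\lfloor B/h\rfloor$. Suppose a random tree has $N\le h/\beta$ and allowance ratio at most $\mu$, and that:

(i) with probability at least $1/2$, the jobs of some set of at most $h$ nodes have $F\ge Ah$;

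(ii) every deterministic online attacker that always has $X\le2h$ satisfies $\mathbb E\Gamma\le\kappa\,\mathbb EX$.

Then $R\gtrsim Ah/(\kappa\beta N)$.

*Proof.* Place $s=\lfloor h/(\beta N)\rfloor\ge1$ independent copies of the tree in consecutive, disjoint time ranges. Multiply the energies of copy $k$ by $\theta^k$, where $\theta$ is large. The copies contain at most $sNw\le n$ jobs.

Let $I_k$ consist of the first $k$ copies, followed by filler jobs that bring the total to $n$. The fillers have negligible energy and the allowance of a node of depth 1.

Fix a randomized attack, and let $X_k$ be the value of $X$ in copy $k$. On $I_s$ we have $\sum_kX_k\le B/w\le2h$. Hence $\mathbb EX_k\le2h/s$ for some $k$. The same holds on $I_k$, which agrees with $I_s$ until the end of copy $k$.

On $I_k$, measure energy in units of $\theta^k$. Let the operator serve each sub-job when it is forwarded, and spread each unmodified job evenly over its window. Conditioning on the attacker's coins and the earlier copies, (ii) shows that the held jobs of copy $k$ alone have expected cost at most $2\kappa h/s$.

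The load of the unmodified jobs of copy $k$ has $b$-norm at most $N\ell^{1/b-1}$. The load of the earlier copies has $b$-norm at most $sN/\theta$. So for any $\varepsilon>0$, we can choose $\ell$, $\theta$ and the fillers to make the expected payoff at most $2^{b}\kappa h/s+\varepsilon$.

By (i) and (1), $\mathbb E\,C_{maxmin}(I_k)\ge Ah/2$. The ratio is therefore at least $As/(2^{b+1}\kappa)$, and $s\ge h/(2\beta N)$. ∎

Both distributions below are built from trees whose nodes have independent offspring numbers with mean 1. Let $\mathrm{var}_i$ be the offspring variance at level $i$. For a node at level $d$, let $Y$ count its descendants $k$ levels below. Conditioning on successive levels, and then applying the Cauchy–Schwarz inequality, gives

$$\mathbb EY=1,\qquad \mathbb EY^2=1+\sum_{i=d}^{d+k-1}\mathrm{var}_i,\qquad \Pr(Y>0)\ge\frac1{\mathbb EY^2}.\tag{3}$$

### B. A Clique Hidden among Decoys

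We want a path of $h$ nodes, hidden so that a new node belongs to it with probability at most $1/D$. Giving each path node about $D$ decoy siblings would shrink the windows by a factor $D$ at every level. To avoid this, we use high degrees only at rare levels.

Fix an integer $m\ge0$, and put

$$g=2^m,\qquad\gamma=\lceil b\rceil\ge2,\qquad D=g^\gamma.$$

For $1\le d\le g$ let $Q_d=\phi(d)^\gamma$, where $\phi(d)$ is the largest power of 2 dividing $d$.

A *gadget* is a random tree whose top node is at level 1. A node at level $d$ is *fertile* with probability $1/Q_d$, independently of the others. A fertile node at level $d<g$ has $Q_d$ children, and all other nodes have none. A fertile node at level $g$ is an *exit*.

Call a node *lucky* if its subtree in the gadget contains an exit. Let $H_v$ be the number of levels of that subtree.

**Lemma 2.** A gadget has expected size $g$, and contains an exit with probability at least $1/(2D)$. Given that a node $v$ exists, it is lucky with probability at most $1/D$, and $\mathbb EH_v^{b-1}\le1+2^b$.

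*Proof.* Each level has one node in expectation, which gives the size. Give each exit $Q_g=D$ imaginary children. Then $\mathrm{var}_d=Q_d-1$ for all $d\le g$, and

$$\sum_{d=1}^gQ_d=D+\sum_{i<m}2^{m-1-i}2^{i\gamma}\le2D.$$

The exit probability now follows from (3). The subtree of $v$ contains $1/D$ exits in expectation, which bounds the probability that $v$ is lucky.

Let $k$ be a power of 2. If $H_v>k$, the subtree of $v$ has a fertile node on each of its first $k$ levels. One of these levels has an index divisible by $k$, and the expected number of fertile nodes there is at most $k^{-\gamma}$. Thus $\Pr(H_v>k)\le k^{-\gamma}$, and

$$\mathbb EH_v^{b-1}\le1+\sum_{i\ge0}2^{(i+1)(b-1)-i\gamma}\le1+2^b.\qquad∎$$

Now put $u=\lceil D^{b/(b-1)}/g\rceil$, $h=ug$ and $N=4Dh$. Then

$$D^{b/(b-1)}\le h\le2D^{b/(b-1)}.\tag{4}$$

The tree is grown from a *base*, initially $o$. Repeatedly attach an independent gadget as the next child of the base, and explore it depth first. As soon as an exit is created, abandon the rest of its gadget and make the exit the new base. Once $u$ exits or $N$ nodes have been created, answer *no* to all further questions.

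Luck and $H_v$ always refer to the complete gadget. When $v$ is created, the attacker has learned nothing about the fertility of $v$ or of its descendants. Hence the last two bounds of Lemma 2 hold conditionally on everything that determines $x_v$.

**Lemma 3.** This tree satisfies (i) and (ii) of Lemma 1 with $A=h^{b-1}$ and $\kappa=O(1)$. Its allowance ratio is at most $2^{c_1h}$, where $c_1$ depends only on $b$. For $m=0$ the ratio is 1.

*Proof.* *Allowances.* The depth is at most $h$. A node at gadget level $d<g$ has at most $Q_d$ children, and a node at level $g$ has at most $N$. The logarithm of the allowance ratio is therefore at most

$$u\Big(\log3N+\sum_{d\le g}\log3Q_d\Big).$$

Since $\sum_{d\le g}\log\phi(d)=g-1$ and $\log N=O(m+1)$, this is $O(ug)=O(h)$. For $m=0$ only one node is created.

*Condition (i).* Ignore the cap $N$ for the moment. Finding $u$ exits takes at most $2Du$ gadgets in expectation. By Wald's identity, their expected total size is at most $2Dug=N/2$. So with probability at least $1/2$, all $u$ exits are found within the cap. The path to the last exit then has $h$ nodes with a common slot, and their jobs have $F\ge h^b$.

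*Condition (ii), unlucky nodes.* All descendants of an unlucky node $v$ lie in its own gadget. A slot in its window therefore lies in the windows of at most $H_v$ nodes at or below $v$, each contributing at most 1 to the load.

Apply (2) in each slot, starting from the deepest node. The unlucky nodes alone have cost at most $b\sum_vx_vH_v^{b-1}$. By Lemma 2, the expectation of this sum is $O(\mathbb EX)$.

*Condition (ii), lucky nodes.* Let $Z_i$ be the sum of $x_v$ over the created lucky nodes of the $i$th gadget, with $Z_i=0$ if that gadget is never reached. Put $T_i=\sum_{k>i}Z_k$. The lucky nodes alone have cost at most $T_0^b$.

The created lucky nodes of a gadget all lie on the path to its first exit. Hence, by (4),

$$Z_i\le g\le D^{1/(b-1)}\le M,\qquad\text{where } M=2h/D.$$

Let $\mathcal G_i$ be the $\sigma$-field generated by the first $i$ complete gadgets. It determines $Z_i$. Lemma 2 and the bound $X\le2h$ give

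$$\mathbb E[T_i\mid\mathcal G_i]\le M,\qquad \mathbb ET_0\le\mathbb EX/D.$$

We claim that for every $p>0$ there is a constant $c_p$ such that $\mathbb E[T_i^p\mid\mathcal G_i]\le c_pM^p$ for all $i$. For $p\le1$ this is Jensen's inequality. For $p>1$, applying (2) in reverse order gives

$$T_i^p\le p\sum_{k>i}Z_k(M+T_k)^{p-1}.$$

Condition the $k$th term on $\mathcal G_k$ and use the claim for $p-1$. For a suitable $c_p$, this yields

$$\mathbb E[T_i^p\mid\mathcal G_i]\le c_pM^{p-1}\,\mathbb E[T_i\mid\mathcal G_i].\tag{5}$$

The claim follows by induction on $\lceil p\rceil$.

By (4), $M^{b-1}\le4^{b-1}D$. So (5), with $p=b$ and $i=0$, gives $\mathbb ET_0^b=O(\mathbb EX)$. Since $\Gamma$ is at most $2^{b-1}$ times the sum of the lucky and unlucky costs, (ii) holds. ∎

**Theorem 1.** For every $b>1$,

$$R\gtrsim\beta^{-1}\Delta^{b-1}=\min\big\{\beta^{-b},\ \beta^{-1}L^{(b-1)^2/b}\big\}.$$

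If all jobs are required to have equal energy, every attack still has ratio $\Omega(\Delta^b)=\Omega(\min\{\beta^{-b},L^{b-1}\})$.

*Proof.* If $\beta>1/4$, both bounds follow because every ratio is at least 1. So assume $\beta\le1/4$.

Lemma 1 applies when $4D\le1/\beta$, $h\le B$, and the allowance ratio is at most $\mu$. These conditions hold for $m=0$. They also hold whenever $D\le c_2\Delta$, for a sufficiently small constant $c_2$. Indeed, (4) then gives $(c_1+1)h\le L$, so $h\le B$ and $c_1h\le\log\mu$.

Successive values of $D$ differ by the factor $2^\gamma$. Hence some admissible $m$ has $D\gtrsim\Delta$. Lemmas 1 and 3 and (4) give

$$R\gtrsim\frac{h^{b-1}}{\beta D}\ge\frac{D^{b-1}}\beta.$$

For equal energies, use one copy of the tree. Follow it by fillers of energy $1/w$ in pairwise disjoint windows, again with the allowance of a node of depth 1. The held fillers cost at most $Bw^{-b}\le2h$, and the unmodified jobs are negligible for large $\ell$. By Lemma 3, the expected payoff is $O(h)$, while the expected optimum is at least $h^b/2$. Finally, $h^{b-1}\ge D^b\gtrsim\Delta^b$. ∎

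### C. Cliques of Unknown Size

The first construction makes it hard to decide which jobs to hold. The second makes it hard to decide when to forward them.

**Theorem 2.** For every $b\ge2$, $R\gtrsim\beta^{-1}\log2L$.

*Proof.* Put $p=b-1\ge1$. For an integer with binary expansion $d=\sum_i\epsilon_i2^i$, define $\sigma(d)=\sum_i\epsilon_i2^{ip}$. A carry replaces two terms $2^{ip}$ by one term $2^{(i+1)p}$, which is at least their sum. Hence

$$\sigma(d+2^i)-\sigma(d)\ge2^{ip},\quad\text{with equality if }\epsilon_i=0.\tag{6}$$

In particular, $\sigma$ is increasing and $\sigma(d+k)-\sigma(d)\ge(k/2)^p$ for all $k\ge0$.

*The tree.* Let $g=2^m$ with $m\ge1$, and redefine $Q_d=1+\sigma(d+1)-\sigma(d)$. A gadget now has levels $0,\dots,g-1$, and nodes at the last level have no children. At level $d<g-1$, the first question to a node is answered yes with probability $1/Q_d$. Each later question is answered yes with probability $1-1/Q_d$. All these coins are independent.

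The offspring number has mean 1 and variance $2(Q_d-1)$. After any child, a node has $Q_d-1$ further children in expectation.

Attach $G=\lceil4000g^{3p}\rceil$ independent gadgets to $o$. Put $N=h=2Gg$, and answer *no* to all questions once $N$ nodes have been created.

*Condition (i).* Partition a complete gadget into paths by joining each internal node to a child with a tallest subtree. A path of $k$ nodes has a common slot, and the values of $H_v$ on it are $1,\dots,k$. Since $k^b\ge\sum_{i\le k}i^p$, the gadget has $F\ge U:=\sum_vH_v^p$.

Let $v$ be at level $d$, and suppose that bit $i<m$ of $d$ is zero. Then (3) and (6) give $\Pr(H_v>2^i)\ge2^{-ip}/3$. Also,

$$H_v^p\ge\tfrac12\sum_{i:\,2^i<H_v}2^{ip}.$$

The numbers $0,\dots,g-1$ have $gm/2$ zero bits in positions below $m$. Hence $\mathbb EU\ge gm/12$.

By (3), the size of a gadget has mean $g$ and second moment at most $g^2(1+2g^p)\le3g^{p+2}$. Since $U$ is at most $g^p$ times the size, $\mathbb EU^2\le3g^{3p+2}$.

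By Chebyshev's inequality, the $G$ gadgets have total size at most $2Gg$ and total $U$ at least $Ggm/24$, except with probability at most $(3+1728)g^{3p}/G<1/2$. Thus (i) holds with $A=m/48$.

*Condition (ii).* Let $Y_v$ count the nodes at level $g-1$ in the complete, uncapped subtree of $v$. Its conditional mean is 1 when $v$ is created. Let $\mathcal H_t$ be the history of the coins revealed by slot $t$. No coins are revealed after the cap is reached.

Suppose that $t$ lies in the window of a node $v$ at level $d$, and in the windows of exactly $k=k_{vt}$ proper descendants of $v$. Consider the nodes at levels $d,\dots,d+k-1$ on this path. Each has a child, and its next question is still unanswered. Counting only their further children gives

$$\mathbb E[Y_v\mid\mathcal H_t]\ge\sum_{i=d}^{d+k-1}(Q_i-1)=\sigma(d+k)-\sigma(d)\ge(k/2)^p.$$

It follows that $(k_{vt}+1)^p\le1+4^p\,\mathbb E[Y_v\mid\mathcal H_t]$. By (2), $\Gamma\le b\sum_{v,t}y_{vt}(k_{vt}+1)^p$. Since $\mathcal H_t$ determines $y_{vt}$,

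$$\mathbb E\Gamma\le b\,\mathbb E\sum_{v,t}y_{vt}(1+4^pY_v)=b\,\mathbb E\sum_vx_v(1+4^pY_v)=b(1+4^p)\,\mathbb EX.$$

*Parameters.* The allowance ratio is at most $(N+2)^g$, and $N=h\le h/\beta$. So Lemma 1 applies if $h+g\log(N+2)\le L$. The left side is $2^{O(m)}$. When $L$ exceeds a constant, we can therefore take $m\gtrsim\log2L$ and obtain $R\gtrsim m/\beta$. For smaller $L$, Theorem 1 suffices. ∎

## V. Total-Energy Demands: An Attack Strategy and Its Performance Bound

The attack combines three rules for forming groups of jobs. Roughly, if there are many convincing decoys, the first rule profits from the decoys themselves. If there are few, a filter leaves a short list of candidates, which the other two rules exploit.

### A. Sampling Groups

Put $B'=\lceil B/2\rceil$. A *rule* places some of the jobs, on arrival, into disjoint groups of at most $B'$ jobs. It chooses online one slot in which to serve each of these jobs, ignoring the budget. Its *score* is the sum, over the groups, of the cost of each group's schedule on its own.

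**Lemma 4.** A rule with expected score $W$ yields an online limited attack with expected payoff at least $\beta W/8$.

*Proof.* Simulate the rule, and mark each new group independently with probability $\beta/4$. Hold the jobs of marked groups while the budget lasts. Compress each held job to the slot in which the rule serves it.

Fix the coins of the rule, and suppose that a given group is marked. The other marked groups contain at most $B/4$ jobs in expectation. With probability at least $1/2$ they contain at most $\lfloor B/2\rfloor$ jobs, and then the whole group is held. So each group is held entirely with probability at least $\beta/8$. The lemma follows because $E\mapsto E^b$ is superadditive. ∎

### B. Bundles

The *class* of job $j$ is $k=\lfloor\log l_j\rfloor$, and its *anchor* is the first multiple of $2^k$ in its window. Jobs with the same class and anchor form a *bundle*.

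If the window of a class-$k$ job contains $t$, its anchor lies in $(t-2^{k+1},t+2^k)$. This leaves at most three anchors per class, and there are at most $2+\log\mu$ classes. So a clique of at most $B$ jobs meets at most $6L$ bundles. By the power mean inequality,

$$F(S)\le(6L)^{b-1}\sum_{\text{bundles }P}e(S\cap P)^b\qquad\text{whenever }|S|\le B.\tag{7}$$

The next lemma schedules a group once its members have been chosen.

**Lemma 5.** There is a randomized online scheduler that serves each job in one slot and has expected cost $\gtrsim F(S)/\log2L$ on every set $S$ of at most $B$ jobs.

*Proof.* With probability $1/2$, serve every job at its anchor. Otherwise use the following threshold schedule.

Let $\omega_j$ be the energy of the jobs of $S$ in the bundle of $j$, up to and including $j$. Put $\lambda=\lceil\log48L\rceil$, and choose a residue $\rho$ modulo $\lambda$ uniformly. Label $j$ with the least integer $k\equiv\rho\pmod\lambda$ such that $2^k\ge\omega_j$.

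In each slot, after the arrivals, treat each label $k$ separately. If its waiting jobs have total energy at least $2^k/8$, serve them all. Otherwise serve only those whose deadline is the current slot.

For the analysis, take a clique $K$ of a schedule attaining $F(S)$, with energy $E$ and slot $t$. Its jobs with $\omega_j<E/(24L)$ carry at most $E/(24L)$ per bundle, and hence at most $E/4$ in total.

If its jobs with $\omega_j>E$ carry at least $E/4$, then $E^b\le4\sum_{j\in K}e_j\omega_j^{b-1}$. All such cliques together therefore cost at most $4\sum_Pe(S\cap P)^b$. This is at most four times the cost of the anchor schedule.

In any other clique, the jobs with $E/(24L)\le\omega_j\le E$ carry at least $E/2$. Let $k=\lceil\log E\rceil$. With probability $1/\lambda$ we have $k\equiv\rho$. All these jobs then have label $k$, because $2^{k-\lambda}<E/(24L)$.

Those of them not served by the threshold test by the end of slot $t$ were waiting when the test failed in slot $t$. They carry less than $2^k/8<E/4$. So at least $E/4$ of the energy of $K$ is served in slots with load at least $E/8$.

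The cost of a schedule is the sum over jobs of $e_j$ times the $(b-1)$th power of the load in the slot of $j$. Thus the jobs of $K$ contribute $\gtrsim E^b/\lambda$ in expectation. Summing over the cliques proves the lemma. ∎

Let $\tau(P)$ be the energy of the $B$ largest jobs of bundle $P$, or of all its jobs if it has fewer. Let $\tau_j$ be the same quantity for the bundle of $j$, restricted to the jobs up to and including $j$. Put $\Sigma=\sum_P\tau(P)^b$.

**Rule 1.** In each bundle, keep the jobs with $e_j\ge\tau_j/(4B)$. Cut them into consecutive groups of $B'$ jobs, and serve them at the anchor.

**Lemma 6.** The score of Rule 1 satisfies $W_1\ge16^{-b}\Sigma$.

*Proof.* Fix a bundle $P$ and write $\tau=\tau(P)$. Let $P'$ consist of its kept jobs with $\tau_j\ge\tau/2$. These form a suffix of the list of kept jobs, and each has energy at least $\tau/(8B)$.

Among the $B$ largest jobs of $P$, those with $\tau_j<\tau/2$ carry at most $\tau/2$, and those not kept carry at most $\tau/4$. Hence $e(P')\ge\tau/4$.

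If $P'$ contains a full group, that group has energy at least $\tau/16$. Otherwise $P'$ meets at most two groups, and one of them has energy at least $\tau/8$. ∎

### C. Filtering the Decoys

Let $V_j$ be the value of $V$ for the jobs $1,\dots,j$, and put $\eta=1/(b\,4^b6^{b-1})$. Call job $j$ *relevant* if

$$e_j\ge\frac{V_j^{1/b}}{4B}\qquad\text{and}\qquad e_j\tau_j^{b-1}\ge\frac{\eta V_j}{BL^{b-1}}.\tag{8}$$

Both tests can be made on arrival. Cut the relevant jobs, in order, into consecutive *blocks* of $B'$ jobs.

For the analysis only, call $j$ *late* if $V_j\ge4^{-b}V$. Let $\nu$ be the number of blocks that contain a late job.

**Lemma 7.** Some set $S$ of at most $B$ late relevant jobs has $F(S)\ge4^{-b}V$. Moreover, either $\Sigma\ge16^{-b}V/\Delta^{b-1}$ or $\nu\lesssim\Delta$.

*Proof.* Start with a set attaining $V$, and remove three subsets.

- The jobs that are not late have $F\le4^{-b}V$, by the definition of $V_j$.
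- The jobs failing the first test have total energy at most $V^{1/b}/4$, and hence $F\le4^{-b}V$.
- Let $S'$ be the jobs failing the second test. By (2), $e(S'\cap P)^b\le b\sum_{j\in S'\cap P}e_j\tau_j^{b-1}$ for each bundle $P$. Then (7) gives $F(S')\le6^{b-1}b\eta V=4^{-b}V$.

By subadditivity, the remaining set has $F^{1/b}\ge V^{1/b}/4$. This proves the first assertion.

We always have $\nu\le\lceil n/B'\rceil\le3/\beta$. For the second assertion we may therefore assume that $\Delta^b=L^{b-1}$ and $\Sigma<16^{-b}V/\Delta^{b-1}$.

Each late relevant job has $e_j\ge V^{1/b}/(16B)$. No bundle contains $B$ of them, since that would give $\Sigma\ge16^{-b}V$. Their energy in a bundle $P$ is therefore at most $\tau(P)$.

Let $r$ be the number of late relevant jobs. Summing the second test in (8) over them gives

$$r\cdot\frac{\eta\,4^{-b}V}{BL^{b-1}}\le\Sigma\le\frac V{\Delta^{b-1}}.$$

Hence $r\lesssim BL^{b-1}/\Delta^{b-1}=B\Delta$. These jobs form a suffix of the list of relevant jobs, so $\nu\le r/B'+2\lesssim\Delta$. ∎

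### D. The Online Limited Attack

Let $t_c$ be the arrival slot of the $B'$th job of block $c$. Put $t_c=\infty$ if the block is never filled, and $t_0=0$. The remaining two rules use the blocks as groups.

**Rule 2.** Serve job $j$ of block $c$ in slot $\min\{d_j,t_c\}$.

**Rule 3.** Serve each block with its own copy of the scheduler of Lemma 5.

> **Algorithm 1 (Online Limited Attack).**
> 1. Choose one of Rules 1, 2 and 3 uniformly at random, and simulate it.
> 2. Mark each new group independently with probability $\beta/4$.
> 3. Hold an arriving job if its group is marked and budget remains. Otherwise forward it unchanged.
> 4. Compress each held job to the slot in which the rule serves it.

**Theorem 3.** For every $b>1$, Algorithm 1 has ratio $O\big(\beta^{-1}(\Delta^{b-1}+\log2L)\big)$.

*Proof.* Let $W_i$ be the expected score of Rule $i$. Take $S$ from Lemma 7, and let $t(j)$ be the slot of $j$ in a schedule attaining $F(S)$. Call a job $j\in S$ of block $c$ *crossing* if $t(j)\ge t_c$.

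The crossing jobs of block $c$ have $d_j\ge t_c$, so Rule 2 serves them together in slot $t_c$. At most $\nu$ blocks meet $S$. By the power mean inequality, the $b$th power of the total crossing energy is at most $\nu^{b-1}W_2$.

The other jobs of $S$ in block $c$ have $t(j)\in[t_{c-1},t_c)$. These ranges are disjoint for different blocks. So the non-crossing jobs alone cost at most $\sum_cF(\text{block }c)$, which is $O(W_3\log2L)$ by Lemma 5. Therefore

$$V\lesssim F(S)\lesssim\nu^{b-1}W_2+W_3\log2L.$$

By Lemmas 6 and 7, either $V\lesssim\Delta^{b-1}W_1$ or $\nu\lesssim\Delta$. In both cases

$$V\lesssim(\Delta^{b-1}+\log2L)(W_1+W_2+W_3).$$

By Lemma 4, the expected payoff is at least $\beta(W_1+W_2+W_3)/24$. It is also at least $C_{min}(J)$. The theorem follows from (1). ∎

Theorems 1–3 combine as follows.

**Corollary 1.** Suppose that $b\ge2$, or that $1<b<2$ and $\beta^{1-b}\ge\log2L$. Then

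$$R(n,B,\mu)=\Theta\Big(\min\big\{\beta^{-b},\ \beta^{-1}L^{(b-1)^2/b}\big\}+\beta^{-1}\log2L\Big).$$

*Proof.* For $b\ge2$ this is immediate. In the other case, $\log2L\lesssim L^{(b-1)^2/b}$ and the hypothesis give $\log2L\lesssim\Delta^{b-1}$. So Theorems 1 and 3 suffice. ∎

## VI. Constant-Power Demands

In the second model of [1], job $j$ must receive power $p_j$ in exactly $s_j$ slots of its window. When $s_j=1$, a modified job is replaced by one job with a narrower window. The lower bounds carry over to large instances of this model. We claim no upper bound for it.

**Corollary 2.** Fix a rational $\beta\in(0,1]$ and a finite $\mu$. For all sufficiently large $n$ with $B=\beta n$ an integer, the lower bounds on $R$ in Theorem 1 (for $b>1$) and Theorem 2 (for $b\ge2$) hold for constant-power demands, even if all $s_j=1$.

*Proof.* Use the same instances with $p_j=e_j$. The only step of Lemma 1 that is no longer available is spreading the unmodified jobs evenly. Take $\ell\ge n$, and let the operator serve these jobs in distinct slots. Those of copy $k$ then cost at most $Nw^{1-b}$ on their own. As $n$ grows, $L$, $h$, $N$ and $s$ eventually stay fixed while $w\to\infty$. This cost therefore tends to zero. ∎

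## VII. Observations and Suggestions

The following observations concern total-energy demands.

**Sampling single demands:** Fix $\beta\le1/2$ and $\mu=1$. Present $B$ unit jobs with one very long window, followed by negligible fillers. Independent sampling, as described in [1], holds a binomial number of the unit jobs, with mean $\beta B$. Its ratio on these instances tends to $\beta^{-b}$ as $n\to\infty$, while the optimal ratio is $\Theta(1/\beta)$. An operator who estimates the threat by simulating independent sampling can thus underestimate it by a factor of order $\beta^{1-b}$.

**Randomization:** If $B<n$, no deterministic attack has a finite ratio, even for $\mu=1$. Present jobs of energies $\theta,\theta^2,\dots$ in disjoint windows of length $\ell$. Switch to negligible fillers as soon as one job is not held. As $\theta\to\infty$ the ratio tends to $\ell^{b-1}$, and $\ell$ is arbitrary.

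**Size of the budget:** A larger budget can widen the gap between online and offline attackers. For $b=3$ and $\mu=\infty$, Corollary 1 gives

$$R=\Theta\Big(\min\{nB^{1/3},\ n^3/B^3\}+(n/B)\log2B\Big).$$

This rises from $\Theta(n)$ at $B=1$ to $\Theta(n^{6/5})$ near $B=n^{3/5}$, and then falls.

**Prompt delivery:** Our lower bounds use the rule that an unmodified demand is forwarded without delay. An operator who wants to benefit from them should count a late message as a modified one.

## VIII. Conclusion

We have bounded how far the online limited attack of [1] can be improved for total-energy demands with cost $E^b$. For $b\ge2$, the optimal randomized ratio is determined up to constants for all $n$, $B$ and $\mu$. For every $b>1$, the loss $\beta^{-b}$ can be reduced to order $\beta^{-1}$ when allowances are comparable, and it cannot be avoided once $L\ge\beta^{-b/(b-1)}$. The logarithmic term for $1<b<2$ remains open, as does a matching attack for constant-power demands.
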